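\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\kl}{D_{\operatorname{KL}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\dn}{^{\downarrow}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A sharp recipe for PAC-Bayes bounds in hindsight}
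\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The master theorem of Chugg, Wang and Ramdas bounds $\sup_t\E_{\theta\sim\rho}P_t(\theta)$ by $k+\log(1/\delta)$, where $k$ is the KL divergence from posterior to prior, whenever $\exp P(\theta)$ is dominated by a supermartingale or a reverse submartingale. Under the same assumptions, we bound the larger quantity $\E_{\theta\sim\rho}\sup_tP_t(\theta)$. Every hypothesis may thus be evaluated at its own time, chosen after all the data are seen. The extra cost is at most $\log(C+c\,k\log\log(e+k))$ for every $c>e$, and this is false for every $c<e$. The cost does not depend on the horizon, the confidence level, or the size of the class. More precisely, we express it through $k$ and an entropy of the posterior, and give a matching lower bound across the whole range of that entropy. The proof combines Garsia's lemma with a second change of measure. It also lowers the cost of selecting among $m$ stopping rules from $\log m$ to the optimal $\log\log m$.
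\end{abstract}

{\small\setcounter{tocdepth}{1}\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

A PAC-Bayes inequality controls an average over hypotheses, simultaneously for all averaging distributions. The classical examples concern a sample of fixed size \citep{mcallester,seeger,maurer,catoni}. \citet{cwr} showed that many of them follow from one theorem about nonnegative supermartingales and reverse submartingales, and so extend to all sample sizes at once; see also \citet{hg} and \citet{jang}. Later work has refined the divergence \citep{kuzborskij} and the treatment of tuning parameters \citep{rts}, and has identified the slack in such bounds \citep{balsubramani}.

These bounds read every hypothesis at the same time. Suppose instead that an analyst monitors many models and then averages the strongest evidence seen for each. Or suppose she wants to control the worst deviation that a randomly drawn model ever shows. The relevant time then depends on the hypothesis, and it is not a stopping time. We call a guarantee covering all such choices a bound \emph{in hindsight}. This paper determines the cost of hindsight.

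The standard way to handle running maxima is to pass each one through an \emph{adjuster} \citep{shafer,dawid,choe}. This uses only Ville's inequality for each process separately. \citet{tgh} recently showed that a shared filtration permits more. For the maxima of $K$ e-processes, the correction needed by Simes' test drops from about $\log K$ to about $\log\log K$. Their result is the closest to ours, and we compare the two below.

Our recipe has four steps. (A) Ville's inequality keeps the prior mixture below $1/\delta$. (B) On that event, Garsia's lemma gives each rescaled quantile of the running maxima an \emph{exponential} tail. (C) A change of measure over the quantile level combines these tails. (D) The Hardy--Littlewood inequality passes from quantiles to posteriors.

\subsection{Setting}

Let $(\Theta,\B)$ be a measurable parameter space with a data-free prior $\nu$. For a posterior $\rho$ we write $k=k(\rho)=\kl(\rho\|\nu)$. All statements concern posteriors with $k<\infty$. Each $\theta$ carries a process of interest $(P_t(\theta))_{t\ge t_0}$.

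\begin{assumption}\label{ass}
We have $P_t(\theta)\le\log M_t(\theta)$, where the nonnegative processes $M(\theta)$ are either all supermartingales in one filtration $(\F_t)$, or all reverse submartingales in one reverse filtration $(\cR_t)$. Moreover, $\E\,\E_{\theta\sim\nu}M_{t_0}(\theta)\le1$. The functions $P_t$ are jointly measurable, and $M_t$ is measurable for $\F_t\otimes\B$ (resp., $\cR_t\otimes\B$).
\end{assumption}

This is the setting of \citet[Theorem 3.1]{cwr}, where the common filtration and joint measurability enter through the lemma on mixtures. Their conclusion is that, with probability at least $1-\delta$, all $\rho$ satisfy
\begin{equation}\label{eq:cwr}
\sup_{t\ge t_0}\E_\rho P_t(\theta)\le k+\log(1/\delta).
\end{equation}
We look for the smallest \emph{excess} $\Gamma(\rho)$ such that, with the same confidence, all $\rho$ satisfy
\begin{equation}\label{eq:goal}
\E_\rho\sup_{t\ge t_0}P_t(\theta)\le k+\log(1/\delta)+\Gamma(\rho).
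\end{equation}
Given times $t(\theta)$, one could condition $\rho$ on each value of $t(\theta)$ and apply \eqref{eq:cwr}. The excess is then the Shannon entropy of $t(\theta)$ under $\rho$, which can be infinite even when $k=0$.

\subsection{Contributions and Outline}

Theorem~\ref{thm:main} keeps \eqref{eq:cwr} and adds \eqref{eq:goal}. For large $k$, and up to an arbitrarily small additive constant, its excess is
\begin{equation}\label{eq:asym}
H+\log\big(\log k-H+\log\log k\big).
\end{equation}
Here $H$ is the \emph{rank entropy} of $\rho$ (Definition~\ref{def:rank}). It equals $1$ for a \emph{flat} posterior $\rho=\nu(\cdot\mid A)$, and is always at most $1+\log k+o(1)$. Theorem~\ref{thm:lower} shows that \eqref{eq:asym} is attained, up to $o(1)$, at every regular rate of growth of $H$ between these extremes.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{r|l|l|l}
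\emph{Method} & \emph{Prior} & \emph{Flat posterior} & \emph{Worst posterior}\\\hline
Any adjuster & any & not $O(k\log k)$ & not $O(k\log k)$\\
Simes correction & uniform on $K$ points & $e\log\log K$ & $e\,k\log\log K$\\
Theorem~\ref{thm:main} & any & $e\log k$ & $e\,k\log\log k$
\end{tabular}
\caption{The factor $\exp\Gamma(\rho)$ for large $k$. The first row is Proposition~\ref{prop:separate}. The second is what \citet[Theorem 1.1]{tgh} gives when combined with step (D); there $k\le\log K$. The last two rows hold up to a factor arbitrarily close to one, and the last row is optimal.}
\label{tab}
\end{table}

Table~\ref{tab} compares our bound with earlier methods. The Simes correction controls all quantiles of the maxima by one constant $\kappa_K\sim\log\log K$, which leads to the excess $H+\log\kappa_K$. We improve on this in two ways. First, $\kappa_K$ diverges with $K$, whereas our excess is finite on any parameter space. Second, even for a finite class with $k$ of order $\log K$, the worst-case factor falls from $k\log k$ to $k\log\log k$. A better Simes constant could not achieve this, because $\kappa_K$ is optimal. The gain arises because a posterior with large $H$ averages over many quantiles, and these are unlikely to be extreme together. For Simes' test itself, \citet{tgh} also give second-order estimates, which we do not improve.

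\textit{Outline.} Section~\ref{sec:background} collects the tools and defines the rank entropy. Section~\ref{sec:main} proves the master bound. Sections~\ref{sec:super} and~\ref{sec:sub} apply it to forward and reverse processes, and Section~\ref{sec:lower} gives the lower bounds.

\section{Background}\label{sec:background}

\textit{Notation.} Logarithms are natural, $x_+=\max(x,0)$, and $\E_\rho=\E_{\theta\sim\rho}$. An expectation without a subscript is over the data. A reverse submartingale is adapted to decreasing $\sigma$-algebras $(\cR_t)$ and satisfies $\E[M_t\mid\cR_{t+1}]\ge M_{t+1}$. The decreasing rearrangement of $W:\Theta\to[0,\infty]$ is $W\dn(u)=\inf\{y\ge0:\nu(W>y)\le u\}$ for $u\in(0,1)$. It satisfies
\begin{equation}\label{eq:quantile}
W\dn(u)>y\iff\nu(W>y)>u.
\end{equation}
We use three classical results.

\begin{lemma}[Ville's inequalities; \citealp{ville,manole}]\label{lem:ville}
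If $(V_t)_{t\ge t_0}$ is a nonnegative supermartingale or reverse submartingale, then $\Pr(\sup_tV_t>y)\le\E[V_{t_0}]/y$ for all $y>0$.
\end{lemma}

\begin{lemma}[Change of measure; \citealp{dv}]\label{lem:dv}
For probability measures $\rho,\nu$ on any measurable space and any measurable $h$, we have $\E_\rho h\le\kl(\rho\|\nu)+\log\E_\nu e^h$ whenever $\kl(\rho\|\nu)$ and $\E_\nu e^h$ are finite.
\end{lemma}

\begin{lemma}[Hardy--Littlewood; \citealp{bs}, Chapter 2]\label{lem:hl}
For measurable $f,g\ge0$, we have $\E_\nu[fg]\le\int_0^1f\dn(u)g\dn(u)\,\d u$.
\end{lemma}

Now order $\Theta$ by decreasing posterior density, breaking ties at random, and draw $\theta\sim\rho$. Let $e^{-X}$ be the prior mass ranked ahead of $\theta$. The next definition records the law of the \emph{log-rank} $X$.

\begin{definition}[Rank entropy]\label{def:rank}
Let $r=\d\rho/\d\nu$ and $q(x)=e^{-x}r\dn(e^{-x})$ for $x>0$. Put
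\[
H=-\int_0^\infty q\log q,\qquad D=\int_0^\infty x\,q(x)\,\d x,
\]
and
\[
\Lambda=1+\log(e+D)-H+\log\log(e+D).
\]
Like $k$, these quantities depend only on $\rho$ and $\nu$.
\end{definition}

By the layer-cake formula, $D-1$ is the channel simulation divergence of \citet{goc}, who prove comparable estimates to the following. The short proof is in Appendix~\ref{app:rank}.

\begin{lemma}\label{lem:rank}
The function $q$ is a probability density, $D=k+H\le2k+2$, and $1\le H\le1+\log D$. In particular, $\Lambda\ge0$.
\end{lemma}

\section{A General Recipe for Running Maxima}\label{sec:main}

For $\eps\in(0,1]$ define
\[
\Gamma_\eps(\rho)=H+\log\big(\Lambda+c_\eps\big)+2\log(1+\eps),\qquad c_\eps=\log(3/\eps^3),
\]
and let $\Gamma_0=\infty$.

\begin{theorem}[Master PAC-Bayes bound in hindsight]\label{thm:main}
Let Assumption~\ref{ass} hold, and fix $\delta\in(0,1)$ and $\eps\in[0,1]$. With probability at least $1-(1+\eps)\delta$, every posterior $\rho$ satisfies both \eqref{eq:cwr} and
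\begin{equation}\label{eq:main}
\E_\rho\sup_{t\ge t_0}P_t(\theta)\le\kl(\rho\|\nu)+\log(1/\delta)+\Gamma_\eps(\rho).
\end{equation}
\end{theorem}

The case $\eps=0$ is the master theorem of \citet{cwr}.

The key step concerns the supermartingale case. By Tonelli's theorem, $(M_t)$ is then a supermartingale for $(\F_t\otimes\B)$ under $\Pr\otimes\nu$. A \emph{stopping rule} is a stopping time $\tau$ of this product filtration, so it gives each $\theta$ its own stopping time. Write
\[
V_t=\E_\nu M_t,\qquad \cV=\Big\{\sup_tV_t\le1/\delta\Big\},\qquad F(\tau)=\E_\nu\big[M_\tau\ind\{\tau<\infty\}\big].
\]
Markov's inequality gives $\Pr(F(\tau)>g/\delta)\le\delta/g$. On $\cV$, the decay in $g$ is exponential. We show this by the argument that \citet{garsia} used for increasing processes with bounded potential.

\begin{lemma}\label{lem:tail}
Let $(M_t)$ be a nonnegative supermartingale on the product space with $\E V_{t_0}\le1$. For every stopping rule $\tau$ and every $g\ge1$,
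\[
\Pr\big(\cV\cap\{F(\tau)>g/\delta\}\big)\le\delta e^{1-g}.
\]
\end{lemma}

\begin{proof}
Let $\cV_t=\{V_s\le1/\delta\text{ for all }s\le t\}$, and set
\[
a_t=\delta\,\ind_{\cV_t}\E_\nu\big[M_t\ind\{\tau=t\}\big],\qquad S=\sum_{t\ge t_0}a_t.
\]
Then $S=\delta F(\tau)$ on $\cV$. For $A\in\F_t$, optional stopping on the product space gives
\begin{equation}\label{eq:potential}
\E\Big[\ind_A\sum_{s\ge t}a_s\Big]
\le\delta\,\E\,\E_\nu\big[\ind_{A\cap\cV_t}M_\tau\ind\{t\le\tau<\infty\}\big]
\le\delta\,\E[\ind_{A\cap\cV_t}V_t]\le\Pr(A).
\end{equation}
At $t=t_0$, the first two inequalities also show that $\E S\le\delta$.

For $x\ge0$, let $\sigma$ be the first time that $a_{t_0}+\dots+a_t>x$. Then $\{\sigma<\infty\}=\{S>x\}$, and $S-x\le\sum_{s\ge\sigma}a_s$ on this event. Sum \eqref{eq:potential} over $t$ with $A=\{\sigma=t\}$ to get
\[
\phi(x):=\E(S-x)_+\le\Pr(S>x).
\]
The function $\phi$ is absolutely continuous, with $\phi'(x)=-\Pr(S>x)$ almost everywhere. Hence $\phi'\le-\phi$, and $\phi(x)\le\phi(0)e^{-x}\le\delta e^{-x}$. Finally, $\Pr(S>g)\le\phi(g-1)\le\delta e^{1-g}$.
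\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the reverse case, first replace $M_t$ by the conditional expectation of $M_{t_0}$ given $\cR_t\otimes\B$ under $\Pr\otimes\nu$. This is a reverse martingale that dominates $M_t$ almost everywhere. The exceptional set does not matter, since every posterior considered is absolutely continuous with respect to $\nu$. In both cases, define $V_t$ and $\cV$ as above.

\textit{Step (A).} The process $(V_t)$ is a supermartingale or a reverse martingale, so $\Pr(\cV)\ge1-\delta$ by Lemma~\ref{lem:ville}. Lemma~\ref{lem:dv} gives $\E_\rho P_t\le k+\log V_t$, so \eqref{eq:cwr} holds on $\cV$. From now on let $\eps>0$.

\textit{Step (B).} Put $W=\max(1/\delta,\sup_tM_t)$ and $G(x)=\delta e^{-x}W\dn(e^{-x})$ for $x>0$. By \eqref{eq:quantile}, $G$ is jointly measurable in $x$ and the data. We claim that
\begin{equation}\label{eq:Gtail}
\Pr\big(\cV\cap\{G(x)>g\}\big)\le\delta e^{1-g}\qquad\text{for all }x>0,\ g\ge1.
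\end{equation}
Let $y=ge^x/\delta$, which exceeds $1/\delta$. By \eqref{eq:quantile},
\[
\{G(x)>g\}=\big\{y\,\nu(\textstyle\sup_tM_t>y)>g/\delta\big\}.
\]
In the forward case, let $\tau$ be the first time that $M_t>y$. Then $F(\tau)\ge y\,\nu(\sup_tM_t>y)$, and Lemma~\ref{lem:tail} gives the claim.

In the reverse case, fix $T$ and read the process in the order $M_T,M_{T-1},\dots,M_{t_0}$, keeping it constant afterwards. This is a forward martingale with mean at most one, and its mixture stays at most $1/\delta$ on $\cV$. The forward argument therefore applies with $\max_{t\le T}M_t$ in place of $\sup_tM_t$. The corresponding events increase to $\cV\cap\{G(x)>g\}$ as $T\to\infty$, which proves \eqref{eq:Gtail}.

\textit{Step (C).} Let $\eta=1/(1+\eps)$, and consider the probability density
\[
\pi(x)=\frac{\eps}{(e+x)\log^{1+\eps}(e+x)},\qquad x>0.
\]
By \eqref{eq:Gtail}, for each $x$,
\[
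\E\Big[\ind_\cV\big(e^{\eta(G(x)-1)_+}-1\big)\Big]\le\int_0^\infty\eta e^{\eta v}\,\delta e^{-v}\,\d v=\frac{\delta}{\eps}.
\]
Integrate against $\pi$ and apply Markov's inequality. After removing from $\cV$ an event of probability at most $\eps\delta$, we have
\begin{equation}\label{eq:good}
\int_0^\infty e^{\eta(G(x)-1)_+}\pi(x)\,\d x\le1+\eps^{-2}.
\end{equation}
The remaining event does not depend on $\rho$, and we work on it from now on.

Fix $\rho$, with log-rank density $q$. Both $\log(e+x)$ and $\log\log(e+x)$ are concave, so Jensen's inequality gives
\begin{align*}
\kl(q\|\pi)&\le-H+\log(e+D)+(1+\eps)\log\log(e+D)+\log(1/\eps)\\
&\le(1+\eps)\Lambda-1+\log(1/\eps).
\end{align*}
The second line uses $1+\log(e+D)-H\ge0$. Lemma~\ref{lem:dv}, applied to $q$ and $\pi$ together with \eqref{eq:good}, now yields
\begin{equation}\label{eq:meanG}
\int Gq\le1+(1+\eps)\big[\kl(q\|\pi)+\log(1+\eps^{-2})\big]\le(1+\eps)^2(\Lambda+c_\eps).
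\end{equation}

\textit{Step (D).} Since $\log W\ge0$, Lemma~\ref{lem:hl} and the substitution $u=e^{-x}$ give
\[
\E_\rho\sup_tP_t\le\E_\nu[r\log W]\le\int_0^1r\dn(u)\log W\dn(u)\,\d u
=D+\log(1/\delta)+\int q\log G.
\]
We have $D=k+H$, and $\int q\log G\le\log\int Gq$ by Jensen's inequality. Inserting \eqref{eq:meanG} proves \eqref{eq:main}.
\end{proof}

The second prior $\pi$ resembles the prior on set sizes in Occam's hammer \citep{bf}. Here $G$ itself has exponential tails while only $\log G$ enters the bound. As a result, we pay the \emph{logarithm} of $\kl(q\|\pi)$.

Maximizing over $H$ gives a bound in terms of the KL divergence alone.

\begin{corollary}[KL form]\label{cor:kl}
For every $c>e$ there is a constant $C$, depending only on $c$, with the following property. Under Assumption~\ref{ass}, for any $\delta\in(0,1)$, with probability at least $1-\delta$, all $\rho$ satisfy
\[
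\E_\rho\sup_{t\ge t_0}P_t(\theta)\le k+\log(1/\delta)+\log\big(C+c\,k\log\log(e+k)\big).
\]
\end{corollary}

\begin{proof}
Choose $\eps\in(0,1]$ with $e(1+\eps)^3<c$, and apply Theorem~\ref{thm:main} with $\delta/(1+\eps)$ in place of $\delta$. Put $v=1+\log(e+D)-H\ge0$ and $L=\log\log(e+D)+c_\eps\ge1$. The exponential of the excess is
\[
(1+\eps)^3\,e\,(e+D)\,e^{-v}(v+L)\le(1+\eps)^3\,e\,(e+D)\,L.
\]
Lemma~\ref{lem:rank} gives $D\le k+1+\log(2k+2)$, and the claim follows.
\end{proof}

\begin{remark}
Many posteriors pay much less. A flat posterior has $X=k+\mathrm{Exp}(1)$, so $H=1$ and $\Lambda\sim\log k$. With $k=1000$, $\eps=0.05$ and total error probability $0.05$, its excess is about $4.1$. The common adjuster $(y-1-\log y)/\log^2y$ gives about $13.8$. If $\rho$ and $\nu$ are Gaussian with the same covariance, then $H\le\frac12\log(1+k)+O(1)$; see Appendix~\ref{app:rank}.
\end{remark}

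\section{Hindsight Bounds via Supermartingales}\label{sec:super}

Each supermartingale used by \citet[Section 4]{cwr} can be inserted into Theorem~\ref{thm:main}. We give one example, and then treat the case where only a list of stopping rules is of interest.

\subsection{SubGaussian losses}

For data $(Z_i)$ and predictable losses $f_i(\cdot,\theta)$, let
\[
\Delta_i(\theta)=\E[f_i(Z_i,\theta)\mid\F_{i-1}]-f_i(Z_i,\theta).
\]

\begin{corollary}[Sample sizes chosen in hindsight]
Suppose each $\Delta_i(\theta)$ is $\sigma$-subGaussian given $\F_{i-1}$, and fix $\lambda>0$. With probability at least $1-(1+\eps)\delta$, for all $\rho$ and all measurable maps $t:\Theta\to\mathbb N$ with $\E_\rho t(\theta)<\infty$,
\[
\E_\rho\sum_{i=1}^{t(\theta)}\Delta_i(\theta)\le\frac{\lambda\sigma^2}{2}\E_\rho t(\theta)+\frac{k+\log(1/\delta)+\Gamma_\eps(\rho)}{\lambda}.
\]
\end{corollary}

\begin{proof}
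Let $P_t=\lambda\sum_{i\le t}\Delta_i-\lambda^2\sigma^2t/2$. Its exponential is a supermartingale starting at one, and $P_{t(\theta)}(\theta)\le\sup_tP_t(\theta)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Selecting a stopping rule}

A single stopping rule fixed in advance has no excess, since \eqref{eq:cwr} applies to the stopped processes. A union bound over $m$ rules costs $\log m$. The next result reduces this to $\log\log(em/\eps)$.

\begin{corollary}[Many stopping rules]\label{cor:rules}
Let Assumption~\ref{ass} hold with supermartingales. Fix finite stopping rules $\tau_1,\tau_2,\dots$, positive weights with $\sum_jp_j\le1$, and $\eps\in(0,1]$. With probability at least $1-(1+\eps)\delta$, for all $j$ and $\rho$,
\[
\E_\rho P_{\tau_j(\theta)}(\theta)\le k+\log(1/\delta)+\log\log\frac{e}{\eps p_j}.
\]
\end{corollary}

\begin{proof}
Let $g_j=\log(e/(\eps p_j))$. By Lemmas~\ref{lem:ville} and~\ref{lem:tail}, we have $F(\tau_j)\le g_j/\delta$ for all $j$, except with probability at most $\delta+\sum_j\delta\eps p_j$. Now apply Lemma~\ref{lem:dv} with $h=\log M_{\tau_j}$.
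\end{proof}

The term $\log\log m$ is necessary, as shown in Appendix~\ref{app:rules}.

\section{Hindsight Bounds via Submartingales}\label{sec:sub}

Let the data be i.i.d.\ and let the loss be stationary with values in $[0,1]$. Write $R(\theta)$ for the risk, $\hR_t(\theta)$ for the empirical risk, and $\mathsf{kl}$ for the KL divergence between Bernoulli laws. \citet[Section 5]{cwr} show that $\exp\{n\,\mathsf{kl}(\hR_t(\theta)\|R(\theta))\}$, $t\ge n$, is a reverse submartingale in the exchangeable filtration. Its mean at $t=n$ is at most $2\sqrt n$, an estimate going back to \citet{maurer}. Dividing by $2\sqrt n$ and applying Theorem~\ref{thm:main} with $t_0=n$ gives the following.

\begin{corollary}[Langford--Seeger bound in hindsight]
Fix $n\ge1$. With probability at least $1-(1+\eps)\delta$, for all $\rho$,
\[
\E_\rho\sup_{t\ge n}\mathsf{kl}\big(\hR_t(\theta)\|R(\theta)\big)\le\frac{k+\log(2\sqrt n/\delta)+\Gamma_\eps(\rho)}{n}.
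\]
\end{corollary}

The left side averages the largest discrepancy that each hypothesis shows from time $n$ onwards. For fixed $\eps$, the right side exceeds the fixed-time bound by $O(\log(2+k)/n)$.

\section{Lower Bounds}\label{sec:lower}

\subsection{Optimality of the master bound}

The function $w$ below prescribes how the rank entropy grows with $k$. The two extremes are $w\equiv1$ and $w(k)=k$.

\begin{theorem}\label{thm:lower}
Let $\nu$ be uniform on $\Theta=[0,1)$, and fix $\delta\in(0,1]$. Let $w:[1,\infty)\to[1,\infty)$ be nondecreasing, with $w(1)=1$ and $w(k)/k$ nonincreasing. There are nonnegative martingales $M(\theta)$ in one filtration, starting at one, with the following property. With probability at least $\delta$, there is a sequence of posteriors along which $k\to\infty$, $H=1+\log w(k)+o(1)$, and
\[
\E_\rho\sup_t\log M_t(\theta)\ge k+\log(1/\delta)+H+\log\Lambda-o(1).
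\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses lotteries whose tickets are examined in turn, a device also used in the lower bound of \citet{tgh}. We run infinitely many lotteries, on scales matched to $w$.

Apply the theorem with a number slightly larger than $\delta$, and note that $\Lambda\to\infty$. It follows that no excess of the form $H+\log(a\Lambda+C)$ with $a<1$ is valid at confidence $1-\delta$. By Theorem~\ref{thm:main}, every $a>1$ is valid for some $C$. Taking $w(k)=k$ gives
\[
H+\log\Lambda=\log(e\,k\log\log k)+o(1),
\]
so \emph{Corollary~\ref{cor:kl} is false for every $c<e$}, whatever $\delta$ and $C$ are.

These two impossibility statements also hold for strictly positive martingales: replace $M$ by $(1-\gamma)M+\gamma$ with $\gamma$ small. They hold for reverse martingales as well. Indeed, in our construction the violation occurs by some deterministic time with probability above $\delta$, and one can run the process backwards from that time.

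\subsection{The role of the common filtration}

A bound derived from adjusters stays valid when each $M(\theta)$ is a martingale only in its own filtration. A variant of the example of \citet{hommel} shows that no such bound can match ours.

\begin{proposition}\label{prop:separate}
Let $\nu$ be uniform on $[0,1)$ and let $C\ge2$. There are nonnegative processes $M(\theta)$ starting at one, each a martingale in its own filtration, such that almost surely some flat posterior with $k\ge C$ satisfies
\[
\E_\rho\sup_t\log M_t(\theta)\ge k+\log(Ck\log k).
\]
\end{proposition}

\begin{proof}
Let $j_0=\lceil C\rceil$, and choose $m$ with $Z=\sum_{j=j_0}^m1/(j\log j)\ge2C$. Draw $I\in\{j_0,\dots,m\}$ with probabilities $p_j=1/(Zj\log j)$. View $\Theta$ as a circle, and let $A$ be a uniformly placed arc of length $e^{-I}$. Set $M_t=1$ for $t<j_0$, set
\[
M_t(\theta)=\frac{\ind\{\theta\in A,\ I\ge t\}}{\sum_{j\ge t}p_je^{-j}},\qquad j_0\le t\le m,
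\]
and keep the process constant afterwards. The events in the numerator decrease with $t$, and the denominator is their probability. So each $M(\theta)$ is a martingale in its own filtration. As $(p_j)$ decreases, $M_I\ge e^I/(2p_I)$ on $A$. The posterior $\nu(\cdot\mid A)$ has $k=I$ and satisfies the claim.
\end{proof}

\section{Summary}

The assumptions that give time-uniform PAC-Bayes bounds also allow each hypothesis to be read at its own most favourable time. The cost is \eqref{eq:asym}, which ranges from $\log(e\log k)$ to $\log(e\,k\log\log k)$. It is optimal in the worst case over processes and priors, as $k\to\infty$, up to an arbitrarily small additive constant. We have not optimized $c_\eps$, and the best constants for small $k$ remain open.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:rank}, and the Gaussian example}\label{app:rank}

The law of $r$ under $\nu$ equals the law of $r\dn$ under Lebesgue measure. Hence $\int q=1$ and
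\[
k=\int_0^1r\dn\log r\dn=\kl\big(q\,\|\,\mathrm{Exp}(1)\big).
\]
Lemma~\ref{lem:dv} with $h(x)=x/2$ gives $D\le2k+2\log2$. Expanding the divergence then gives $k=D-H$. The exponential law maximizes entropy on $(0,\infty)$ for a given mean, so $H\le1+\log D$.

Since $e^xq(x)$ is nondecreasing, the survival function $\bar q(x)=\int_x^\infty q$ satisfies $\bar q\ge q$. Therefore $H\ge-\int q\log\bar q=1$. \qed

For Gaussians with a common covariance, $X$ has the law of $-\log\bar\Phi(\sqrt{2k}+Z)$, where $Z$ is standard normal with survival function $\bar\Phi$. The derivative of $-\log\bar\Phi(z)$ lies between $0$ and $1+|z|$. The Gaussian Poincar\'e inequality therefore gives $\operatorname{Var}X\le(2+\sqrt{2k})^2$. The normal law maximizes entropy for a given variance, so $H\le\log\big(\sqrt{2\pi e}\,(2+\sqrt{2k})\big)$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to treat $\delta=1$. For general $\delta$, begin with an independent step that multiplies all processes by $1/\delta$ with probability $\delta$, and by zero otherwise.

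\textit{One round.} A round starts from $M=\ind_J/|J|$ for an interval $J$, and has integer parameters $n,N$. Cut $J$ into $n$ equal blocks, and each block into $N$ equal cells. Every cell has length $z=|J|/(nN)$. The blocks take turns from left to right. When $a$ blocks remain, $M$ equals $n/(a|J|)$ on all of them, and the first one makes two moves.
\begin{enumerate}
\item \emph{Sweep.} While the block has $i\ge2$ surviving cells, choose one uniformly. Set $M=0$ there, and multiply $M$ by $i/(i-1)$ on the other surviving cells of the block.
\item \emph{Draw.} With probability $1/a$, multiply $M$ by $a$ on this block, set it to zero elsewhere, and end the round. Otherwise, set $M=0$ on this block and multiply it by $a/(a-1)$ on the other remaining blocks.
\end{enumerate}
Each step preserves the conditional mean of every $M(\theta)$ in the filtration generated by all the choices. The round ends with $M=\ind_{J'}/|J'|$ for a single cell $J'$, from which the next round starts.

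Call a round \emph{long} if all $n$ blocks are swept. Given the past, this has probability $\prod_{a=2}^n(1-1/a)=1/n$. Suppose the round is long, and let $W(\theta)$ be the maximum of $M(\theta)$ up to its end.

Consider the block swept when $a$ blocks remain. At the moment when $i$ of its cells survive, $M=1/(aiz)$ on them. So for $y\ge n/|J|$, at least $\lfloor1/(azy)\rfloor$ of its cells have $W\ge y$; the condition on $y$ ensures that this number is at most $N$. Summing over $a$ gives
\begin{equation}\label{eq:count}
\nu(W\ge y)\ge\sum_{a=1}^n\Big(\frac1{ay}-z\Big)\ge\frac{\log n}{y}-\frac{|J|}{N}.
\end{equation}

\textit{The posterior after a long round.} Let $s,\beta\ge1$ and $n\ge5$, and take
\[
N=\lceil n^2e^{\beta s}\rceil,\qquad u_0=|J|/n,\qquad u_1=u_0e^{-\beta s}.
\]
Then $|J|/N\le u_1/n$. For $u\in[u_1,u_0]$, the level $y=(\log n)/((1+2/n)u)$ is at least $n/|J|$, and \eqref{eq:count} gives $\nu(W\ge y)>u$. As $W\dn$ is nonincreasing, it follows that
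\begin{equation}\label{eq:Wlower}
W\dn(u)\ge\frac{\log n}{(1+2/n)\max(u,u_1)}\qquad\text{for all }u\le u_0.
\end{equation}
Since $W$ is a step function, there is a measure-preserving map $u(\theta)$ with $W(\theta)=W\dn(u(\theta))$ almost everywhere. Let $\rho$ have density proportional to
\[
\max(u(\theta),u_1)^{1/s-1}\,\ind\{u(\theta)\le u_0\}.
\]
This is nonincreasing in $u(\theta)$, so the log-rank has the law of $\log(1/u(\theta))$ under $\rho$. Write $\log(1/u(\theta))=\log(1/u_0)+Y$. Under $\rho$, the variable $Y\ge0$ has density
\[
Z^{-1}\exp\big\{-\min(y/s,\beta)-(y-\beta s)_+\big\},\qquad Z=s(1-e^{-\beta})+e^{-\beta}.
\]
As $\beta\to\infty$, uniformly in $s\ge1$, we have $Z/s\to1$,
\[
\E_\rho(Y-\beta s)_+=\frac{e^{-\beta}}Z\to0,\qquad
\E_\rho\min(Y/s,\beta)=\frac sZ\int_0^\beta ve^{-v}\,\d v+\frac{\beta e^{-\beta}}Z\to1.
\]
Consequently,
\begin{equation}\label{eq:HD}
H=1+\log s+o(1),\qquad D=\log(n/|J|)+s(1+o(1)).
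\end{equation}
We also have $\max(u(\theta),u_1)=u(\theta)e^{(Y-\beta s)_+}$. Hence, as $n,\beta\to\infty$, \eqref{eq:Wlower} gives
\begin{equation}\label{eq:gain}
\E_\rho\log W\ge D+\log\log n-o(1)=k+H+\log\log n-o(1).
\end{equation}

\textit{Choice of parameters.} Write $\ell=\log(1/|J|)$ at the start of a round. A preliminary sweep of $[0,1)$ makes the first $\ell$ as large as we wish. Put $\beta=\log\log\ell$, and choose $s\in[1,\beta\ell]$ with
\[
s=1+(1-1/\beta)\big(w(\ell+s)-1\big).
\]
A solution exists by the intermediate value theorem. Indeed, the assumptions make $w$ continuous with $w(k)\le k$. The right side is thus at least $1$ at $s=1$, and at most $1/\beta+(\beta-1/\beta)\ell\le\beta\ell$ at $s=\beta\ell$. Finally, put
\[
Q=\frac{\ell\log\ell}{s},\qquad n=\Big\lceil\frac{Q}{\log Q}\Big\rceil.
\]
The next round starts from $\ell+b$, where $b=\log(nN)$. All parameters are therefore deterministic, and $\ell\to\infty$ along the rounds.

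We have $\beta-\log\beta\le\log Q\le2\log\ell$, so $n\to\infty$ and $\log n\sim\log Q$. Both $\log n$ and $\log s$ are $O(\log\ell)$, so \eqref{eq:HD} gives $k\sim D\sim\ell+s$. The two monotonicity assumptions on $w$ then imply $w(k)\sim w(\ell+s)\sim s$. Thus $H=1+\log w(k)+o(1)$.

Since $1\le(\ell+s)/\ell\le1+\beta$, we also get
\[
\Lambda=\log\frac{\ell+s}{s}+\log\log\ell+o(1)=\log Q+O(\log\beta)\sim\log n.
\]
So \eqref{eq:gain} is the required inequality along the long rounds.

\textit{Infinitely many rounds are long.} We have $b\le3\log n+\beta s+1=O(s\log Q)$, so $nb=O(Qs)=O(\ell\log\ell)$. Index the rounds by $j$. By concavity of $\log\log$, there is a constant $c_0>0$ such that
\[
\frac1{n_j}\ge c_0\frac{b_j}{\ell_j\log\ell_j}\ge c_0\big(\log\log\ell_{j+1}-\log\log\ell_j\big).
\]
Hence $\sum_j1/n_j=\infty$. Round $j$ is long with probability $1/n_j$, independently of the earlier rounds. By the second Borel--Cantelli lemma, infinitely many rounds are long almost surely. \qed

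\subsection{Optimality of Corollary~\ref{cor:rules}}\label{app:rules}

Run $m$ rounds of the construction above with $N=1$ and $n=\lceil m/\log m\rceil$. Let $\tau_j$ stop $\theta$ when its block's turn begins in round $j$, or at the end of round $j$ if it gets no turn. If round $j$ is long, then $F(\tau_j)=\sum_{a\le n}1/a\ge\log n$. The posterior with density $M_{\tau_j}/F(\tau_j)$ then satisfies
\[
\E_\rho\log M_{\tau_j}=k+\log F(\tau_j)\ge k+\log\log m-o(1).
\]
Some round is long with probability at least $1-e^{-m/n}\to1$. Now add the initial step that multiplies by $1/\delta$. With probability $\delta(1-o(1))$, some rule and some posterior reach $k+\log(1/\delta)+\log\log m-o(1)$. \qed

\end{document}
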